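# Matching supervised accuracy without labels: distinguishable tumor clones under destructive noise of known strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-coverage single-cell sequencing misses most of the mutations carried by each cell. When an algorithm fails to group such cells into clones, it is natural to ask whether the data are insufficient or whether their information is too hard to extract.

We answer this question up to a polynomial in the number of cells. In our model cells are sampled independently, there are no false positives, and each of the $n$ mutations is missed independently with the same known probability. Suppose that every clone has proportion at least $1/G$. Consider an observer who has unlimited time, knows the tumor up to the order of the mutations, and holds $G$ labeled cells from each clone. Suppose that this observer can recognize a new cell of any clone with probability at least $2/3$. We give a polynomial-time algorithm that uses $G^{O(1)}\log n$ unlabeled cells, and whose expected clustering error exceeds the best error of the observer by at most $1/G$. The exponent is a large absolute constant. No mutation tree is assumed, and the result holds at every coverage, even when most mutations are never seen.

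In the same model we also recover all genotypes exactly. The number of cells is then $\log n$ times a polynomial in the inverses of the coverage, of the smallest proportion, and of a stability parameter that limits even an observer who knows the genotypes.

# Chapter 1. Introduction

This Chapter presents the question we study (Section 1.1), the model and the two main theorems (Section 1.2), and their context (Section 1.3).

## 1.1 Introduction to the task

The cells of a tumor fall into *clones*, that is, groups of cells with identical mutations. Benfatti [1] cast their recovery from low-coverage data as itemset mining under destructive noise, and pointed out that the task is circular. The mutations of a clone are found by pooling its cells, while its cells are recognized by their mutations.

Two questions are raised in [1]. The first is whether the absence of false positives can be exploited. The second is whether the barriers met in practice are statistical or computational; Section 5.7 of [1] examines this experimentally for one score.

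Here we study these questions without fixing a score. To measure the statistical barrier, we remove the circularity by handing labeled cells to an observer with unlimited time. We then ask how many unlabeled cells an efficient algorithm needs to do as well on the same tumor.

## 1.2 Data model and main results

A tumor is a family $\mathcal X\subseteq\{0,1\}^n$ of $k$ distinct *genotypes*, with proportions $\mu_x>0$ summing to one. We identify a genotype with its clone and with its set of mutations. In the language of [1], the genotypes are the exact itemsets of the noiseless data.

Each row of the mutation matrix is generated independently. A genotype $x$ is drawn from $\mu$, and is then subjected to *destructive noise* of strength $p\in(0,1)$: each one becomes a zero independently with probability $p$. We write $P_x$ for the law of the resulting row, and call $\bar p=1-p$ the *coverage*. Our algorithms are given $p$.

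**Definition 1.2.1** (Supervised rule). A *supervised rule with $t$ examples* receives $t$ labeled noisy rows from each clone and one unlabeled noisy row. The columns of all these rows are shuffled by the same hidden, uniformly random permutation. The rule must name the clone of the unlabeled row. It may be randomized, may depend arbitrarily on $\mathcal X,\mu,p$, and has unlimited time.

Let $\eta_x$ be its probability of error when the unlabeled row comes from $x$. We write $\mathrm{err}_t$ for the minimum of $\sum_x\mu_x\eta_x$ over all rules. The clones are *$t$-distinguishable* if some rule has $\eta_x\le1/3$ for every $x$.

A supervised rule thus knows the whole block structure of the tumor. The shuffle only forces it to learn from the examples which column is which.

**Definition 1.2.2** (Clustering error). Let $h$ map rows to labels in an infinite set. Its *clustering error* is the minimum, over injective maps $\iota$ from $\mathcal X$ to labels, of $\mathbb P[h(y)\ne\iota(x)]$, where $x\sim\mu$ and $y\sim P_x$.

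**Theorem 1.2.1.** *There are an absolute constant $C$ and an algorithm with the following property. Let $G\ge2$ be an integer. Suppose that $\mu_x\ge1/G$ for all $x$, and that the clones are $t$-distinguishable for some $t\le G$. Given $p$, $G$ and $\lceil G^C\ln(2n)\rceil$ unlabeled rows, the algorithm outputs a map $h$ with expected clustering error at most*
$$\mathrm{err}_t+1/G .$$
*Both computing and evaluating $h$ take time polynomial in $n$ and $G$.*

To partition a whole matrix with $G$ times as many rows, we learn $h$ from a fraction $1/G$ of them and apply it to the others. This adds at most $1/G$ to the error.

The bound on the number of cells has no factor depending on $\bar p$. It may be far smaller than $1/\bar p$, in which case most mutations are never observed. Our second theorem describes what it takes to recover the mutations as well.

**Definition 1.2.3** (Stability). The *stability* of $\mathcal X$ is
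$$\kappa=\min_{f\in\mathbb R^{\mathcal X},\ \|f\|_1=1}\Big\|\sum_x f_xP_x\Big\|_1 .$$

**Theorem 1.2.2.** *There are an absolute constant $C$ and an algorithm with the following property. Let $G\ge2$ be an integer such that $\kappa$, $\bar p$ and all the $\mu_x$ are at least $1/G$. Given $p$, $G$ and $\lceil G^C\ln(2n)\rceil$ unlabeled rows, with probability at least $1-1/G$ the algorithm outputs exactly $\mathcal X$, along with estimates $\hat\mu$ such that $\|\hat\mu-\mu\|_1\le1/G$. It takes time $nG^{O(1)}\ln(2n)$.*

When $\kappa<1$, estimating the proportions can require $1/(3\kappa)$ cells even if $\mathcal X$ is known (Proposition 2.2.1).

**Remark.** Some knowledge of $p$ is necessary. A single mutation carried by all cells, with $\bar p=0.45$, gives the same data as one carried by half of the cells, with $\bar p=0.9$.

## 1.3 Related work

Practical methods for this task include Bayesian tree inference [3], block model inference [2], and greedy optimization of itemset density [1]. On the theoretical side, recovery in bipartite block models is studied in [4, 5, 6], under explicit conditions on the block probabilities and sizes. Mixtures of product distributions can be learned in polynomial time under linear independence and incoherence assumptions [7], or in time exponential in $k$ when enough coordinates separate the components [8].

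These guarantees apply to specified classes of instances. Theorem 1.2.1 instead compares the algorithm with the best rule designed for the tumor at hand. We know of no earlier guarantee of this kind for clone identification.

## 1.4 Outline

Chapter 2 relates stability to an explicit matrix. Chapter 3 discusses the closest earlier results and the ideas we borrow from them. Chapter 4 proves Theorem 1.2.2. Chapter 5 treats very low coverage and completes the proof of Theorem 1.2.1. Chapter 6 discusses the limitations.

# Chapter 2. Stability and clones reconstruction

This Chapter fixes some conventions (Section 2.1) and derives the properties of stability that we need (Section 2.2).

## 2.1 Conventions and standard facts

A quantity is *polynomial* if it is at most $G^c$ for an absolute constant $c$. When parameters are chosen in order, each is a power of $G$ whose exponent is fixed after the previous ones. Notice that $\mu_x\ge1/G$ implies $k\le G$.

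Running times count operations on real numbers, with symmetric eigenproblems and linear programs treated as polynomial-time primitives. Unmarked norms are Euclidean for vectors and spectral for matrices. Total variation distance is denoted by $d_{TV}$.

We use the following standard facts.

**(F1)** The mean of a random vector or matrix of polynomial Euclidean (Frobenius) norm can be estimated from polynomially many samples, with any inverse polynomial accuracy and failure probability. This is Chebyshev's inequality.

**(F2)** If two nonnegative measures on pairs (label, observation) are at $\ell_1$ distance $\varepsilon$, the Bayes rule of one has excess error at most $\varepsilon$ under the other.

**(F3)** Two vectors of independent Poisson variables, with means $\lambda_i$ and $\lambda_i'$, satisfy
$$d_{TV}^2\le\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2\le\sum_i\frac{(\lambda_i-\lambda_i')^2}{\lambda_i+\lambda_i'} ,$$
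where $0/0=0$. If $T\sim\mathrm{Poi}(\lambda)$, then $d_{TV}(T,T+1)\le\lambda^{-1/2}$ and $\mathbb P[|\sqrt T-\sqrt\lambda|\ge s]\le2e^{-s^2}$.

**(F4)** A sum of independent Bernoulli variables with parameters at most $\pi$ is within total variation $\pi$ of the Poisson variable with the same mean [23].

## 2.2 Stability of a family of itemsets

We first check that stability is a statistical barrier.

**Proposition 2.2.1.** *Let $\kappa<1$. There are two vectors of proportions on $\mathcal X$, with entries at least $1/(2k)$ and at $\ell_1$ distance one, such that any test identifying each of them with probability $2/3$ needs at least $1/(3\kappa)$ cells.*

*Proof.* Let $f$ attain $\kappa$. Since $|\sum_xf_x|\le\kappa$, its positive and negative parts have masses within $\kappa/2$ of $1/2$. Normalize them to probability vectors $\mu^+$ and $\mu^-$. Then $\|\mu^+-\mu^--2f\|_1\le2\kappa$, so the corresponding laws of a row are within $4\kappa$ in $\ell_1$.

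Now average each of $\mu^\pm$ with the uniform vector. The results are at $\ell_1$ distance one, and their row laws are within total variation $\kappa$. A test using $m$ rows therefore needs $m\kappa\ge1/3$. □

**Proposition 2.2.2.** *The Bayes classifier that knows $\mathcal X$ and $\mu$ has error at most $\mathrm{err}_t$. If the clones are $t$-distinguishable, then $\kappa\ge1/3$.*

*Proof.* A classifier that knows $\mathcal X$ can generate the examples and the shuffle by itself, and so can simulate any supervised rule. This proves the first claim.

For the second, simulate a rule with all $\eta_x\le1/3$. Its confusion matrix $\Xi$ is stochastic, with diagonal entries at least $2/3$. Randomized maps contract the $\ell_1$ norm, so
$$\Big\|\sum_xf_xP_x\Big\|_1\ge\|f^\top\Xi\|_1\ge\sum_x|f_x|(2\Xi_{xx}-1)\ge\|f\|_1/3 .\qquad\square$$

Our algorithm uses stability through the following matrix.

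**Definition 2.2.1** (Similarity matrix). The *similarity matrix* of $\mathcal X$ has entries $\Gamma_{xx'}=p^{|x\triangle x'|/10}$.

**Lemma 2.2.3.** $\lambda_{\min}(\Gamma)\ge(\kappa/k)^{32}$.

*Proof.* Let $f$ be a unit eigenvector for $\lambda=\lambda_{\min}(\Gamma)\le1$. Consider the entire function
$$g(z)=\sum_{x,x'}f_xf_{x'}\,p^{z|x\triangle x'|}.$$
We have $g(1/10)=\lambda$, and $|g(z)|\le\|f\|_1^2\le k$ whenever $\operatorname{Re}z\ge0$.

For real $z\ge0$, let $W_z$ contain each mutation independently with probability $1-p^z$. Let $f_W$ be the image of the signed measure $f$ under $x\mapsto x\cap W$. Then $g(z)=\mathbb E\|f_{W_z}\|_2^2$. Since $\sum_xf_xP_x=\mathbb Ef_{W_1}$ and $\|f\|_1\ge1$,
$$\kappa\le\mathbb E\|f_{W_1}\|_1\le\sqrt{k\,g(1)} .$$
If $W\subseteq W'$, then $\|f_W\|_2^2\le\|f_{W'}\|_1^2\le k\|f_{W'}\|_2^2$. Coupling the sets $W_z$ monotonically gives $0\le g\le k\lambda$ on $[0,1/10]$.

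We now use the two-constants theorem [27]: an analytic function bounded by $k$ on a domain, and by $k\lambda$ on a part of the boundary with harmonic measure $\omega$ at a given point, is at most $k\lambda^\omega$ in modulus at that point. Take the right half-plane slit along $(0,1/10]$. The map $z\mapsto\sqrt{z^2-1/100}$ sends it to the right half-plane, the slit to $[-i/10,i/10]$, and the point $1$ to $\sqrt{99}/10$. Hence $\omega=\frac2\pi\arcsin\frac1{10}>\frac1{16}$, and $\kappa^2/k\le g(1)\le k\lambda^{1/16}$. □

# Chapter 3. Previous works

Three lines of work come close to our results. We review them in Sections 3.1 to 3.3, and explain in Section 3.4 what has to be added.

## 3.1 Population recovery

Dvir, Rao, Wigderson and Yehudayoff [9] introduced the problem of learning a distribution on binary strings from corrupted samples, along with the method of growing the strings one coordinate at a time. Moitra and Saks [10] solved it in polynomial time for every fixed rate of erasures at known positions.

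For bit flips with probability $(1-\beta)/2$, De, Saks and Tang [12] obtained time polynomial in $n$ and $(k/\varepsilon)^{\tilde O(1/\beta^4)}$, building on Lovett and Zhang [11]. Destructive noise can be converted into bit flips with $\beta=\bar p/(2-\bar p)$, so this exponent grows as the coverage decreases.

As noted in [12], the worst-case time and sample complexities of this problem are polynomially related. This does not give a comparison for an individual tumor, since the prefixes of a stable family can be much less stable than the family itself. We borrow the growth of prefixes from [9], the filtering of interfering strings from [11], and the use of complex analysis from [10, 13].

## 3.2 Implicit moments

Liu and Li [14] cluster spherical Gaussians at separation $(\log k)^{1/2+c}$ by repeatedly projecting large moment tensors onto small subspaces. Diakonikolas and Kane [15] generalize the method, and reach separation of order $\sqrt{\log k}$ when all distances are comparable. Their sample bounds are polynomial in the dimension.

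A similar sweep of projections underlies the tomography of matrix product states [16, 17]. The sketch in Section 4.2 is of this type. We also rely on conditionally independent views of a sample [18], which we obtain by splitting it in the spirit of data thinning [19].

## 3.3 Competitive classification

Acharya et al. [20] compare a classifier with the best one that knows two distributions up to a relabeling of the symbols. They match its accuracy using polynomially longer sequences. Definition 1.2.1 is a benchmark of the same kind, and the score in Section 5.2 is a weighted form of the closeness statistic of [20, 21].

In our setting, longer sequences would mean a higher coverage for the cell being classified. We must keep the coverage fixed, and we have no labels.

## 3.4 General considerations

Two further ingredients are needed. The first exploits the absence of false positives. It gives a representation of genotypes by unit vectors that can be estimated with bounded variance in every direction, however many mutations they contain. The second is a description of what a supervised rule can use when the coverage is too low to learn the genotypes. These are the subjects of the next two Chapters.

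# Chapter 4. Proposed algorithm for genotypes

We represent genotypes as vectors in Section 4.1, compress these vectors in Section 4.2, and build a score for itemsets in Section 4.3. In these three Sections we assume that
$$n,\quad 1/\bar p,\quad \max_x1/\mu_x,\quad 1/\lambda_{\min}(\Gamma)\ \le\ G. \tag{4.1}$$
Section 4.4 removes the bound on $n$.

## 4.1 A linear representation of itemsets

Let $\theta=p^{1/5}$, so that $1-\theta\ge\bar p/5$. Each row can be split into five rows $y^1,\dots,y^5$. At an observed zero we write five zeros. At an observed one we draw five independent Bernoulli$(1-\theta)$ bits, conditioned on not all being zero. Given the genotype, the five rows are independent and have destructive noise of strength $\theta$. Until Section 4.4, $\mathbb E_x$ and $\mathbb P_x$ refer to such rows.

Define the vectors
$$s_0=\varphi_0=(1,0),\qquad s_1=(\sqrt\theta,\sqrt{1-\theta}),\qquad\varphi_1=\big(0,\sqrt{\theta/(1-\theta)}\big).$$
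For binary strings of any length, let $s(x)=\bigotimes_js_{x_j}$ and $\varphi(y)=\bigotimes_j\varphi_{y_j}$. The $s(x)$ are unit vectors, and $\langle s(x),s(x')\rangle=\theta^{|x\triangle x'|/2}$. Thus $\Gamma$ is the Gram matrix of the genotypes.

**Lemma 4.1.1.** *Let $y$ be obtained from $x$ by destructive noise of strength $\theta$, and let $\tilde\varphi=\theta^{-|x|/2}\varphi(y)$. Then*
$$\mathbb E_x\tilde\varphi=s(x),\qquad\mathbb E_x\tilde\varphi\tilde\varphi^\top\preceq I,\qquad\langle s(x),\tilde\varphi\rangle=1\ \text{ always}.$$

*Proof.* The coordinates are independent, so it suffices to consider one. If $x=0$, then $y=0$ and the claims are immediate. If $x=1$, then $\tilde\varphi$ equals $(\theta^{-1/2},0)$ with probability $\theta$, and $(0,(1-\theta)^{-1/2})$ otherwise. Its mean is $s_1$, its second moment is $I$, and both values have inner product one with $s_1$. □

## 4.2 Sketching the clones

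These vectors have dimension $2^n$, so we must compress them. Moreover, their normalization depends on the unknown size $|x|$. We will try all sizes, and discard vectors that are too long.

Write $[v]_R=v$ if $\|v\|\le R$, and $[v]_R=0$ otherwise. For a random vector $v$,
$$\|\mathbb Ev-\mathbb E[v]_R\|\le\mathbb E\|v\|^2/R. \tag{4.2}$$
Let $N=G(n+1)$.

**Lemma 4.2.1.** *Let $\delta$ be inverse polynomial. With polynomially many cells and operations, and with probability at least $1-1/(2G)$, we can construct an implicit matrix $Q$, whose rows are orthonormal and at most $N$ in number, such that*
$$\|s(x)-Q^\top Qs(x)\|^2\le\delta\qquad\text{for all }x\in\mathcal X .$$
*The vector $Q\varphi(y)$ can be computed in polynomial time.*

*Proof.* We build matrices $Q_j$ acting on the first $j$ mutations, starting from $Q_0=(1)$. At step $j$, let $\tilde Q=Q_{j-1}\otimes I_2$, which has at most $2N$ orthonormal rows. For $L=0,\dots,n$ define
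$$u_L(y)=\big[\theta^{-L/2}\tilde Q\varphi(y_{\le j})\big]_{R'},$$
and let
$$\Sigma=\sum_L\mathbb E\big[u_L(y^1)u_L(y^2)^\top\big]=\sum_L\sum_x\mu_x(\mathbb E_xu_L)(\mathbb E_xu_L)^\top .$$
Whatever the effect of a wrong guess of $L$, the matrix $\Sigma$ is positive semidefinite and has rank at most $N$.

By (F1), fresh cells give a symmetric estimate $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\zeta$, except with probability $1/(2nG)$. Let the rows of $O_j$ be orthonormal eigenvectors for its $N$ largest eigenvalues, or a full eigenbasis if the dimension is smaller. Set $Q_j=O_j\tilde Q$ and $\Pi=I-O_j^\top O_j$.

By Weyl's inequality, the discarded eigenvalues are at most $\zeta$. Therefore $\Pi\Sigma\Pi\preceq2\zeta I$, and $\|\Pi\,\mathbb E_xu_L\|^2\le2G\zeta$ for all $x$ and $L$. For $L=|x_{\le j}|$, Lemma 4.1.1 and (4.2) give $\|\mathbb E_xu_L-\tilde Qs(x_{\le j})\|\le2N/R'$. Hence
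$$\|Q_{j-1}s(x_{\le j-1})\|^2-\|Q_js(x_{\le j})\|^2=\|\Pi\tilde Qs(x_{\le j})\|^2\le4G\zeta+8N^2/R'^2 .$$
Choose $R'$ and $\zeta$ so that the right side is at most $\delta/n$, and take $Q=Q_n$. Summing over $j$ gives $1-\|Qs(x)\|^2\le\delta$, which is the required bound. Finally, $Q\varphi(y)$ is computed by the recursion $Q_j\varphi(y_{\le j})=O_j\big(Q_{j-1}\varphi(y_{\le j-1})\otimes\varphi_{y_j}\big)$. □

Notice that the errors add up over the steps, and that no stability of the prefixes was needed.

## 4.3 A score for itemsets

Fix $Q$ as in Lemma 4.2.1, and let $v_L(y)=\theta^{-L/2}Q\varphi(y)$. From two independent copies $y,y'$ of a cell we form the concatenated vector
$$F(y,y')=\Big([v_L(y)]_R\cdot\mathbf 1\{\|v_L(y')\|^2\le2N\}\Big)_{L=0}^n,\qquad\Phi_x=\mathbb E_xF .$$
The indicator filters out the clones with far fewer than $L$ mutations. The next lemma shows that each clone can be isolated by a linear function of $F$.

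**Lemma 4.3.1.** *For every inverse polynomial $\xi$, we can choose $R$ and $1/\delta$ polynomial so that the following holds. For each $z\in\mathcal X$ there is a vector $a_z$ with $\|a_z\|^2\le4G$ and*
$$|\langle a_z,\Phi_x\rangle-\mathbf 1\{x=z\}|\le\xi\qquad\text{for all }x\in\mathcal X .$$

*Proof.* Let $\psi=\sum_x(\Gamma^{-1})_{zx}s(x)$. Then $\langle\psi,s(x)\rangle=\mathbf 1\{x=z\}$ on $\mathcal X$, and $\|\psi\|^2=(\Gamma^{-1})_{zz}\le G$. Put
$$L=|z|,\qquad c_x=\theta^{(|x|-L)/2},\qquad\pi_x=\mathbb P_x\big[\|v_L\|^2\le2N\big].$$
Under genotype $x$ we have $v_L=c_xQ\tilde\varphi$, so $\mathbb E_x\|v_L\|^2\le c_x^2N$. Since $c_z=1$, Markov's inequality gives $\pi_z\ge1/2$. Let $a_z$ equal $Q\psi/\pi_z$ in block $L$, and zero elsewhere. Then
$$\langle a_z,\Phi_x\rangle=\frac{\pi_x}{\pi_z}\big\langle Q\psi,\mathbb E_x[v_L]_R\big\rangle .$$

Suppose first that $c_x^2\le8N$. By (4.2), $\mathbb E_x[v_L]_R$ is within $8N^2/R$ of $c_xQs(x)$. By Lemma 4.2.1, $\langle Q\psi,Qs(x)\rangle$ is within $\sqrt{G\delta}$ of $\mathbf 1\{x=z\}$. The total error is at most $2\sqrt G\,(8N^2/R+\sqrt{8N\delta})$.

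Suppose instead that $c_x^2>8N$, so that $x\ne z$. Let $r=s(x)-Q^\top Qs(x)$. By Lemma 4.1.1,
$$1=\langle Qs(x),Q\tilde\varphi\rangle+\langle r,\tilde\varphi\rangle,\qquad\mathbb E_x\langle r,\tilde\varphi\rangle^2\le\delta .$$
If $\|v_L\|^2\le2N$, then $\|Q\tilde\varphi\|<1/2$, and hence $\langle r,\tilde\varphi\rangle>1/2$. Thus $\pi_x\le4\delta$, and the error is at most $8\delta R\sqrt G$.

Choosing first $R$ and then $\delta$ makes both errors at most $\xi$. □

For a prefix $w\in\{0,1\}^j$, let $d_w(x)=\sum_{i\le j}\big(w_i+(1-2w_i)x_i\big)$. This affine function counts the disagreements between $x$ and $w$. For a penalty $K>0$, define
$$b=\mathbb EF(y^1,y^2)=\sum_x\mu_x\Phi_x,$$
$$H_w=\mathbb E\Big[\Big(1+Kd_w\big(\tfrac{y^5}{1-\theta}\big)\Big)F(y^1,y^2)F(y^3,y^4)^\top\Big]=\sum_x\mu_x\big(1+Kd_w(x)\big)\Phi_x\Phi_x^\top .$$
All the $H_w$ are combinations, with polynomial coefficients, of the same $n+1$ expected matrices. Let $\tau$ be inverse polynomial. By (F1), with probability at least $1-1/(2G)$, fresh cells give $\hat b$ and symmetric $\hat H_w$ within $\tau$ of their targets, simultaneously for all $w$. We assume this event from now on.

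**Definition 4.3.1** (Score of a prefix). The *score* of $w$ is
$$\mathrm{sc}(w)=\hat b^\top(\hat H_w+2\tau I)^{-1}\hat b=\max_a\big\{2\langle a,\hat b\rangle-a^\top\hat H_wa-2\tau\|a\|^2\big\}.$$

This is a penalized relative of the classical Christoffel function.

**Lemma 4.3.2.** *The parameters can be chosen so that, for every prefix $w$,*
$$\mathrm{sc}(w)\le\sum_{x\text{ extends }w}\mu_x+\frac1{4G^2},$$
*and $\mathrm{sc}(w)\ge\mu_z-1/(4G^2)$ for every $z\in\mathcal X$ that extends $w$.*

*Proof.* Given $a$, write $g_x=\langle a,\Phi_x\rangle$ and
$$J(a)=\sum_x\mu_x\big[2g_x-(1+Kd_w(x))g_x^2\big].$$
Since $2\|a\|\le1+\|a\|^2$, the expression maximized in the score lies between $J(a)-\tau-4\tau\|a\|^2$ and $J(a)+\tau$.

Each bracket in $J(a)$ is at most $1/(1+Kd_w(x))$. This proves the upper bound with error $1/K+\tau$. For the lower bound take $a=a_z$, which gives
$$\mathrm{sc}(w)\ge\mu_z-2\xi-(1+Kn)\xi^2-(1+16G)\tau .$$
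It remains to choose $K$, $\xi$ and $\tau$, in this order. □

**Algorithm 1: MINE_GENOTYPES**

1. Build $Q$, and then estimate $b$ and the matrices $H_w$.
2. Starting from the empty prefix, repeatedly extend each retained prefix by 0 and by 1. Retain the extensions with score at least $1/(2G)$.
3. Return the retained strings of length $n$, with their scores as proportions.

**Corollary 4.3.2.1.** *Under (4.1), with probability at least $1-1/G$, Algorithm 1 returns $\mathcal X$ and estimates $\hat\mu$ with $\|\hat\mu-\mu\|_1\le1/G$. It uses polynomially many cells and operations.*

*Proof.* By Lemma 4.3.2, the retained strings are exactly the prefixes of the genotypes, and each final score is within $1/(4G^2)$ of $\mu_x$. To bound the time in all cases, we stop if more than $G$ prefixes of one length are retained. □

## 4.4 Reducing the number of mutations

We now select a small panel of mutations that preserves $\Gamma$. The selection uses online ridge leverage scores, as in [22].

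**Lemma 4.4.1.** *Suppose that $\bar p$ and all the $\mu_x$ are at least $1/G$, and let $q\ge2$ be polynomial. With $G^{O(1)}\ln(2n)$ cells and $nG^{O(1)}\ln(2n)$ operations, and with probability at least $1-1/(3G)$, we can find a polynomial-size set $U$ of mutations with the following property. Any two genotypes that differ outside $U$ also differ on at least $q$ mutations of $U$.*

*Proof.* Associate to mutation $j$ the vector $c_j=(\sqrt{\mu_x}\,x_j)_{x\in\mathcal X}$, of norm at most one. For an original row $y$, the product $\langle c_i,c_j\rangle$ is the mean of $y_iy_j/\bar p^2$ if $i\ne j$, and of $y_j/\bar p$ if $i=j$. By Hoeffding's inequality, the stated number of cells estimates all these products to any fixed inverse polynomial accuracy.

We scan the mutations, starting from $U=\emptyset$. Let $\Sigma_U=I/G+\sum_{i\in U}c_ic_i^\top$, and
$$\ell_j=c_j^\top\Sigma_U^{-1}c_j=G\big(\|c_j\|^2-g^\top(I/G+C_U)^{-1}g\big),$$
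where $C_U$ is the Gram matrix of $(c_i)_{i\in U}$ and $g=(\langle c_i,c_j\rangle)_{i\in U}$. As long as $|U|\le256q^2G^3$, the last formula lets us estimate $\ell_j$ within $1/(8q)$. We add $j$ to $U$ if the estimate exceeds $2/(8q)$.

Each addition multiplies $\det\Sigma_U$ by $1+\ell_j\ge1+1/(8q)$. Hence
$$(1+1/(8q))^{|U|}\le(1+G|U|)^k .$$
Using $\ln(1+s)\le\sqrt s$, we get $|U|\le256q^2k^2G$. The size bound is therefore maintained, and we may stop if it is ever violated.

Suppose that a rejected mutation $j$ separates $x$ from $x'$. Let $v$ have entries $\mu_x^{-1/2}$ at $x$, $-\mu_{x'}^{-1/2}$ at $x'$, and zero elsewhere. At the time of rejection, the Cauchy–Schwarz inequality gives
$$1=\langle v,c_j\rangle^2\le\ell_j\,v^\top\Sigma_Uv\le\frac3{8q}\big(2+|(x\triangle x')\cap U|\big).$$
Thus $|(x\triangle x')\cap U|\ge q$. □

*Proof of Theorem 1.2.2.* By Lemma 2.2.3, $\lambda_{\min}(\Gamma)\ge G^{-64}$. Apply Lemma 4.4.1 with $q=\lceil10G\ln(2G^{65})\rceil$.

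The genotypes remain distinct when restricted to any $U'\supseteq U$. Such a restriction changes each entry of $\Gamma$ by at most $p^{q/10}\le G^{-65}/2$, so the smallest eigenvalue remains at least $G^{-64}/2$. Corollary 4.3.2.1 therefore applies to $U$ and to every $U\cup\{j\}$, with $G$ replaced by a fixed power of $G$ that is at least $3G$.

Using fresh cells, run Algorithm 1 on $U$ to obtain the restricted genotypes and their proportions. For every $j\notin U$, run it on $U\cup\{j\}$ with $O(\ln(nG))$ independent batches of cells, and take the most common family returned. The same batches serve for all $j$. By a union bound, everything is correct with probability at least $1-1/G$. Since the restrictions to $U$ are distinct, the answers determine every entry of every genotype. □

# Chapter 5. Proposed algorithm for very low coverage

When $\bar p$ is smaller than a suitable power of $1/G$, we cannot afford to learn the genotypes. We show that a supervised rule then has two sources of information: the overlaps of the new cell with the examples, and its number of detected mutations. Unlabeled cells can amplify the first source (Sections 5.1 and 5.2), while the second leads to a one-dimensional problem (Section 5.3). Section 5.4 combines the two.

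We work under the hypotheses of Theorem 1.2.1. Let $\gamma=G^{-c}$ for a large integer constant $c$, and let
$$A=\gamma^{-87},\qquad M=A^9 .$$
Until the final proof we assume that $\bar p\le M^{-4}$. The constants in $O(\cdot)$ error terms do not depend on $c$.

## 5.1 Column patterns

Fix a set of cells and their genotypes. The *pattern* of a column is the set of cells in which it has a one. Let $\pi_j(S)$ be the probability that column $j$ has pattern $S$, and let $N_S$ be the number of such columns. Notice that $\pi_j(S)\le\bar p^{|S|}$.

The following approximation is sufficient for us; sharper ones are given by Roos [24].

**Lemma 5.1.1.** *For at most $M+2$ cells, the vector $(N_S)_{S\ne\emptyset}$ is within total variation $O(1/M)$ of independent Poisson variables with the same means.*

*Proof.* Order the nonempty patterns. When considering $S$, reveal which columns have each earlier pattern. Column $j$ is revealed with some probability $q_j\le(M+2)\bar p\le1/2$.

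Conditionally, $N_S$ is a sum of independent Bernoulli variables, one for each unrevealed column, with parameters $\pi_j(S)/(1-q_j)\le2\bar p^{|S|}$. Its conditional mean $\lambda'$ has expectation $\lambda=\mathbb EN_S$ and variance at most $\sum_j\pi_j(S)^2\le\bar p^{|S|}\lambda$.

By (F4) and (F3), the conditional law is at expected distance at most $2\bar p^{|S|}+\bar p^{|S|/2}$ from $\mathrm{Poi}(\lambda)$. Summing over $S$ bounds the total distance by $3\big((1+\sqrt{\bar p})^{M+2}-1\big)=O(1/M)$. □

We compare two clones through their overlaps with intersections of genotypes. These intersections are the closed itemsets of the noiseless data.

**Definition 5.1.1** (Overlap distance). For nonempty $\mathcal Y\subseteq\mathcal X$, let $I_{\mathcal Y}=\bigcap_{z\in\mathcal Y}z$. The *overlap distance* is
$$\rho(x,x')=\max_{\mathcal Y}\ \gamma^{-|\mathcal Y|}\,\bar p^{(|\mathcal Y|+1)/2}\,\Big|\sqrt{|x\cap I_{\mathcal Y}|}-\sqrt{|x'\cap I_{\mathcal Y}|}\Big| .$$

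As a maximum of pseudometrics, $\rho$ satisfies the triangle inequality.

Fix $x,x'\in\mathcal X$ and a set $\mathcal R$ of at most $M$ reference cells with genotypes in $\mathcal X$. For nonempty $S\subseteq\mathcal R$, let $I_S$ be the intersection of the genotypes of its cells. With patterns taken within $\mathcal R$, define
$$\Delta_S=\bar p\sum_j(x_j-x_j')\pi_j(S),\qquad E_S=\bar p^{|S|+1}\big(|x\cap I_S|+|x'\cap I_S|\big).$$
Fix a family $\mathcal Y$ attaining $\rho=\rho(x,x')$. We call $S$ a *witness* if it consists of exactly one cell from each clone of $\mathcal Y$.

**Lemma 5.1.2.** *Every nonempty $S\subseteq\mathcal R$ satisfies $|\Delta_S|\le2\rho\gamma^{|S|}\sqrt{E_S}$. Every witness satisfies $|\Delta_S|\ge\frac12\rho\gamma^{|S|}\sqrt{E_S}$.*

*Proof.* Let $D_S=\bar p^{|S|+1}(|x\cap I_S|-|x'\cap I_S|)$. For $\alpha,\beta\ge0$, the quantity $|\alpha-\beta|$ lies between $1$ and $\sqrt2$ times $|\sqrt\alpha-\sqrt\beta|\sqrt{\alpha+\beta}$. Hence
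$$|D_S|\le\sqrt2\,\rho\gamma^{|S|}\sqrt{E_S},$$
where we use that each repetition of a genotype in $S$ contributes a factor $\sqrt{\bar p}\le\gamma$. For a witness we also get $|D_S|\ge\rho\gamma^{|S|}\sqrt{E_S}$.

By inclusion–exclusion, $\Delta_S=\sum_{S\subseteq S'\subseteq\mathcal R}(-1)^{|S'\setminus S|}D_{S'}$. Since $E_{S'}\le\bar p^{|S'\setminus S|}E_S$,
$$|\Delta_S-D_S|\le\sqrt2\,\rho\gamma^{|S|}\sqrt{E_S}\,\big((1+\sqrt{\bar p})^M-1\big)\le\tfrac12\rho\gamma^{|S|}\sqrt{E_S}.$$
Both claims follow. □

We can now show that, among close clones, a supervised rule can do no better than counting mutations. Write $u_x=\sqrt{\bar p|x|}$.

**Proposition 5.1.3.** *Let $\mathcal K\subseteq\mathcal X$ have $\rho$-diameter at most $G$. For every supervised rule with $t\le G$ examples, there is a randomized function of one integer $T$ with the following property. For each $x\in\mathcal K$, its output on $T\sim\mathrm{Poi}(u_x^2)$ is within total variation $O(G^2\gamma)$ of the output of the rule on a cell from $x$.*

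*Proof.* Let $\mathcal R$ be the set of the $kt\le G^2$ examples, and call the new cell $0$. Given the pattern counts on $\mathcal R\cup\{0\}$, the shuffled input is uniform among the matrices with those counts. The rule is therefore a randomized function of the counts of nonempty patterns. We extend it arbitrarily to impossible counts.

By Lemma 5.1.1, we may treat the counts as independent Poisson variables. Let $Y$ list all of them except $N_{\{0\}}$, and let
$$V=\sum_{\emptyset\ne S\subseteq\mathcal R}N_{S\cup\{0\}},\qquad T=N_{\{0\}}+V .$$
The pair $(T,Y)$ determines the counts, and $T\sim\mathrm{Poi}(u_x^2)$.

First, $T$ and $Y$ are almost independent. This is trivial if $u_x=0$. Otherwise, $\mathbb EV\le G^2\bar p\,u_x^2$ and $\mathbb EN_{\{0\}}\ge u_x^2/2$. Replace $V$ in the definition of $T$ by an independent copy $V'$. By (F3), this changes the law of $(T,Y)$ by at most
$$\frac{\mathbb E|V-V'|}{\sqrt{\mathbb EN_{\{0\}}}}\le\sqrt{\frac{2\,\mathbb EV}{\mathbb EN_{\{0\}}}}\le2G\sqrt{\bar p}.$$

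Second, the law of $Y$ hardly depends on the clone. Compare $x,x'\in\mathcal K$, and fix a nonempty $S\subseteq\mathcal R$. The two means of $N_{S\cup\{0\}}$ differ by $\Delta_S$, and their sum is at least $p^{|\mathcal R|}E_S\ge E_S/2$. The two means of $N_S$ differ by $-\Delta_S$, and their sum is no smaller. By (F3) and Lemma 5.1.2, the two laws of $Y$ satisfy
$$d_{TV}^2\le16G^2\sum_{\emptyset\ne S\subseteq\mathcal R}\gamma^{2|S|}=O(G^4\gamma^2).$$

The required function draws $Y$ independently from its law under one fixed member of $\mathcal K$, and applies the rule to $(T,Y)$. □

**Corollary 5.1.3.1.** *Distinct clones $x,x'$ of such a set $\mathcal K$ satisfy $|u_x-u_{x'}|\ge1/4$.*

*Proof.* Apply the Proposition to a rule whose errors are all at most $1/3$. The laws $\mathrm{Poi}(u_x^2)$ and $\mathrm{Poi}(u_{x'}^2)$ must then be at distance at least $1/3-O(G^2\gamma)\ge1/4$. Conclude by (F3). □

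## 5.2 A score for pairs of cells

Let $\mathcal R$ now consist of $M$ unlabeled cells, and consider two further cells $i,i'$. Taking patterns within $\mathcal R\cup\{i,i'\}$, write $N_S'=N_{S\cup\{i\}}$ and $N_S''=N_{S\cup\{i'\}}$.

**Definition 5.2.1** (Pair score). The *pair score* of $i$ and $i'$ is
$$Z=\sum_{\emptyset\ne S\subseteq\mathcal R}M^{-2|S|/3}Z_S,\qquad Z_S=\frac{(N_S'-N_S'')^2-N_S'-N_S''}{N_S'+N_S''},$$
with $0/0=0$. The two cells are *linked* if $Z<1$.

At most $n$ terms are nonzero, so $Z$ can be computed in polynomial time.

**Proposition 5.2.1.** *Fix all the genotypes, and suppose that $\mathcal R$ contains at least $M/(2G)$ cells of each clone. Two cells of the same clone are linked with probability $1-O(M^{-1/3})$. Two cells of clones with $\rho\ge1$ are linked with probability $O(M^{-1/3})$.*

*Proof.* By Lemma 5.1.1, we may again assume independent Poisson counts. The means of $N_S'$ and $N_S''$ have difference $\Delta_S$ and some sum $\sigma\le E_S$. We may ignore patterns with $\sigma=0$. Let $\beta=\Delta_S/\sigma$ and $T=N_S'+N_S''\sim\mathrm{Poi}(\sigma)$.

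Given $T\ge1$, we have $Z_S=T^{-1}\sum_{l\ne l'}\epsilon_l\epsilon_{l'}$, for $T$ independent signs $\epsilon_l$ of mean $\beta$. It follows that
$$\mathbb E[Z_S\mid T]=(T-1)_+\beta^2,\qquad\operatorname{Var}[Z_S\mid T]\le2+4(T-1)_+\beta^2 .$$
Moreover, $\operatorname{Var}[(T-1)_+]\le\sigma\le1+\mathbb E(T-1)_+$, and
$$\mathbb E(T-1)_+=\sigma-1+e^{-\sigma}\ge\min(\sigma,\sigma^2)/3 .$$
Writing $\chi=\Delta_S^2/\sigma$, we obtain
$$\operatorname{Var}Z_S\le3+5\,\mathbb EZ_S,\qquad\mathbb EZ_S\ge\min(\chi,\chi^2)/3 .$$
The $Z_S$ are independent, so
$$\operatorname{Var}Z\le3\big((1+M^{-4/3})^M-1\big)+5M^{-2/3}\,\mathbb EZ\le6M^{-1/3}+5M^{-2/3}\,\mathbb EZ .$$

For cells of the same clone, $\mathbb EZ=0$. Suppose instead that $\rho\ge1$, and let $r=|\mathcal Y|$. There are at least $(M/2G)^r$ witnesses, and each has $\chi\ge\gamma^{2r}/4$ by Lemma 5.1.2. Thus
$$\mathbb EZ\ge\frac1{48}\Big(\frac{M^{1/3}\gamma^4}{2G}\Big)^r\ge2 .$$
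Chebyshev's inequality concludes both cases. □

## 5.3 The number of detected mutations

It remains to learn a mixture of Poisson laws. For a measure $\nu$ on $[0,\infty)$, write $\mathsf P\nu=\int\mathrm{Poi}(u^2)\,d\nu(u)$. We show that any nonnegative measure that fits the data puts its mass in the right places. The proof uses nonnegative functions vanishing at the true atoms, a device familiar from super-resolution [25].

**Lemma 5.3.1.** *Let $\gamma$ be smaller than a suitable absolute constant. Let $\nu,\hat\nu$ be finitely supported nonnegative measures of mass at most one, and suppose that the atoms of $\nu$ are at least $1/4$ apart. If $\|\mathsf P\nu-\mathsf P\hat\nu\|_1\le\gamma^{40}$, then every atom $w$ of $\nu$ satisfies*
$$\hat\nu([w-\gamma,w+\gamma])\ge\nu(\{w\})-\gamma .$$

*Proof.* Let $W=18\sqrt{\ln(1/\gamma)}$. Let $v_1,\dots,v_r$ be the other atoms of $\nu$ within distance $W$ of $w$, so that $r\le8W$. Define
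$$\ell_0(u)=\frac{u^2-w^2}{1+w},\qquad\ell_i(u)=\frac{u^2-v_i^2}{w^2-v_i^2},\qquad\omega(u)=\mathbb P\big[|\sqrt{2T_0}-w|\le2\big],$$
where $T_0\sim\mathrm{Poi}(u^2/2)$. Write $d=|u-w|$. By (F3), $\omega(w)\ge1/2$ and $\omega(u)\le15e^{-d^2/4}$. By separation, $|w^2-v_i^2|\ge(1+w)/20$. Our two test functions are
$$\psi_0=\omega\prod_{i=1}^r\ell_i^2,\qquad\psi_1=\psi_0\,\ell_0^2 .$$

Both have unbiased estimators based on $T\sim\mathrm{Poi}(u^2)$. Split $T$ at random into independent Poisson parts: the variable $T_0$, and $2r+2$ parts of mean $u^2/(4r+4)$. Estimate $\omega$ by the indicator that defines it. Estimate each factor $\ell_i$ from its own part, replacing $u^2$ by $4r+4$ times that part.

Each estimated factor has second moment at most $(C_0(d+W))^4$, for an absolute constant $C_0\ge1$. Multiplying, and then averaging over the splitting, gives functions $g_0,g_1$ with $\mathbb Eg_j(T)=\psi_j(u)$ and
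$$\mathbb Eg_j(T)^2\le15e^{-d^2/4}\big(C_0(d+W)\big)^{72W}\le W^{O(W)}e^{-d^2/8}\le\gamma^{-1}e^{-d^2/8}.$$
The last step holds because $W\ln W=o(\ln(1/\gamma))$ as $\gamma\to0$.

This bound has two consequences. First, $\psi_j(u)\le\gamma^{19}$ when $d>W$. Second, by the Cauchy–Schwarz inequality, any nonnegative measures $\nu_1,\nu_2$ of mass at most one satisfy
$$\Big|\int\psi_j\,d(\nu_1-\nu_2)\Big|\le\sqrt{2\gamma^{-1}\|\mathsf P\nu_1-\mathsf P\nu_2\|_1}. \tag{5.1}$$
Now $\psi_0(w)=\omega(w)$, and $\psi_1$ vanishes at $w,v_1,\dots,v_r$. Hence
$$\int\psi_0\,d\hat\nu\ge\nu(\{w\})\,\omega(w)-\gamma^{19},\qquad\int\psi_1\,d\hat\nu\le2\gamma^{19}.$$

Let $B=\{u:d\le\gamma^4\}$. Outside $B$ we have $|\ell_0|\ge d\min(d,1)/2\ge\gamma^8/2$. This region therefore contributes at most $8\gamma^3$ to $\int\psi_0\,d\hat\nu$. Inside $B$, applying (5.1) and (F3) to two point masses gives $\psi_0\le\omega(w)+2\gamma^{3/2}$. Altogether,
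$$\nu(\{w\})\,\omega(w)-\gamma^{19}\le\omega(w)\,\hat\nu(B)+2\gamma^{3/2}+8\gamma^3 .$$
Dividing by $\omega(w)\ge1/2$ proves the claim. □

The next lemma allows us to fit the mixture through its distribution function.

**Lemma 5.3.2.** *Let $\nu,\hat\nu$ be finitely supported nonnegative measures, and let $\nu$ have at most $k$ atoms. If the distribution functions of $\mathsf P\nu$ and $\mathsf P\hat\nu$ differ everywhere by at most $\varepsilon$, then $\|\mathsf P\nu-\mathsf P\hat\nu\|_1\le(4k+4)\varepsilon$.*

*Proof.* The masses $f_u$ of $\hat\nu-\nu$, ordered by $u$, have at most $2k$ sign changes. At an integer $s\ge1$, the difference of the two mixtures has the sign of $\sum_{u>0}f_ue^{-u^2}u^{2s}$. By Descartes' rule for exponential sums [28], such a sum is either identically zero or has no more real zeros than its coefficients have sign changes. Hence the nonnegative integers split into at most $2k+2$ intervals on which the difference does not change sign. Each contributes at most $2\varepsilon$. □

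## 5.4 The complete algorithm

**Algorithm 2: CLUSTER_SPARSE**

1. Take $M$ reference cells and $A$ further cells, called *anchors*. Compute the links between anchors, and call the connected components *groups*.
2. For each group $\mathcal K$, let $\hat F_{\mathcal K}(s)$ be the number of its anchors with at most $s$ detected mutations, divided by $A$.
3. Find a nonnegative measure $\hat\nu_{\mathcal K}$ of mass at most one on $\{\sqrt{\bar pL}:L=0,\dots,n\}$, such that the distribution function of $\mathsf P\hat\nu_{\mathcal K}$ is uniformly closest to $\hat F_{\mathcal K}$.
4. Cut the real line into intervals of length $1/5$, with a uniformly random offset.
5. To label a new row $y$, find an anchor linked to it (or take any anchor if there is none), and let $\mathcal K$ be its group. Return $(\mathcal K,J)$, where the interval $J$ maximizes $\int_J\mathbb P[\mathrm{Poi}(u^2)=|y|]\,d\hat\nu_{\mathcal K}(u)$.

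Step 3 is a linear program. Since $\hat F_{\mathcal K}$ is constant from $s=n$ on, the constraints at $s=0,\dots,n$ and at $s=\infty$ suffice. The algorithm therefore takes time polynomial in $n$ and $G$.

**Proposition 5.4.1.** *Under the hypotheses of Theorem 1.2.1, if $\bar p\le M^{-4}$, Algorithm 2 has expected clustering error at most $\mathrm{err}_t+O(G^2\gamma)$.*

*Proof.* With probability $1-O(G\gamma)$, all of the following events occur.

- Each clone has at least $M/(2G)$ reference cells, by Chernoff's bound.
- All anchors of the same clone are linked, and no anchors of clones with $\rho\ge1$ are linked. This follows from Proposition 5.2.1, since $A^2M^{-1/3}=1/A$.
- For every $x$ and $s$, the fraction of anchors that come from $x$ and have at most $s$ ones is within $\gamma^{43}$ of its expectation. Indeed, the Dvoretzky–Kiefer–Wolfowitz inequality [26] bounds the failure probability for each $x$ by $2\exp(-2A\gamma^{86})$. In particular, every clone has an anchor.
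- No endpoint of an interval lies within $\gamma$ of any $u_x$. This fails with probability at most $10k\gamma$.

On these events, the groups define a partition of $\mathcal X$. By the triangle inequality, each group has $\rho$-diameter at most $k\le G$. By Corollary 5.1.3.1, its points $u_x$ are at least $1/4$ apart. Hence the map $\iota$ that sends $x$ to its group and to the interval containing $u_x$ is injective. We bound the error with respect to $\iota$.

*The group is usually correct.* Add the new cell to the graph of links. The second event extends to these $A+1$ cells, except with probability $O(1/A)$. Each clone then forms a clique, so the new cell is linked to its own group. It can be linked to another group only if it is a cut vertex.

A graph covered by $k$ disjoint cliques has at most $2k$ cut vertices. Indeed, at most $k-1$ further edges suffice to connect the cliques within each component, and only their endpoints can be cut vertices. The $A+1$ cells are exchangeable, so this adds at most $2k/(A+1)$ to the error.

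*The interval is chosen almost optimally.* Fix a group $\mathcal K$, and let $\nu_{\mathcal K}$ put mass $\mu_x$ at $u_x$ for each $x\in\mathcal K$. By the third event and (F4), the distribution function of $\mathsf P\nu_{\mathcal K}$ is within $k\gamma^{43}+\bar p$ of $\hat F_{\mathcal K}$. Since $\nu_{\mathcal K}$ is feasible in step 3, Lemma 5.3.2 gives
$$\|\mathsf P\nu_{\mathcal K}-\mathsf P\hat\nu_{\mathcal K}\|_1\le(8k+8)(k\gamma^{43}+\bar p)\le\gamma^{40}.$$

By Lemma 5.3.1, $\hat\nu_{\mathcal K}$ has mass at least $\mu_x-\gamma$ within $\gamma$ of each $u_x$, and this mass lies in the correct interval. Select exactly this much mass near each $u_x$. The total masses of the two measures differ by at most $\gamma^{40}$, so the unselected mass is $O(k\gamma)$. By (F3), moving the selected mass to the points $u_x$ changes the corresponding Poisson laws by $O(\gamma)$.

The two joint measures of (interval, count) are therefore within $O(k\gamma)$ in $\ell_1$. Let $\eta_x$ be the errors of a supervised rule attaining $\mathrm{err}_t$. By (F2) and Proposition 5.1.3, the choice of the interval on Poisson counts has weighted error at most
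$$\sum_{x\in\mathcal K}\mu_x\big(\eta_x+O(G^2\gamma)\big)+O(k\gamma).$$
By (F4), using the actual binomial count adds at most $\bar p$. Summing over the groups, of which there are at most $k$, completes the proof. □

*Proof of Theorem 1.2.1.* Fix $c$ large enough for the preceding results to hold, and for the term $O(G^2\gamma)$ in Proposition 5.4.1 to be at most $1/G$. If $\bar p\le M^{-4}$, use Algorithm 2, which needs $M+A=G^{O(1)}$ cells.

Otherwise, Proposition 2.2.2 gives $\kappa\ge1/3$, so Theorem 1.2.2 applies with $M^4$ in place of $G$. Use it to obtain $\mathcal X$ and $\hat\mu$, and let $h(y)$ be a genotype maximizing $\hat\mu_xP_x(y)$. By (F2) and Proposition 2.2.2, the expected error is at most $\mathrm{err}_t+2M^{-4}\le\mathrm{err}_t+1/G$. □

# Chapter 6. Conclusions

We considered distinguishable clones with proportions at least $1/G$, under destructive noise of known strength. In this setting, $G$ labeled cells per clone, knowledge of the block structure and unlimited computation can all be replaced by $G^{O(1)}\log n$ unlabeled cells, at a cost of $1/G$ in the error. Any computational barrier is therefore at most polynomial in the number of cells, up to the factor $\log n$. This factor is not needed at very low coverage.

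The exponents in our proofs are very large, so the results give no useful numerical guarantee for datasets of a few dozen cells. They also do not exclude a polynomial gap between the two barriers, and finding the best exponent is open. Finally, Lemma 4.1.1 relies on the absence of false positives, and our analysis assumes the same coverage for all cells and mutations. Relaxing either assumption would bring the theory closer to real sequencing data.
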